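# Two observation dates determine a uniformly elliptic scalar diffusion between them, up to a change of coordinates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Independent paths of a one-dimensional stochastic differential equation are recorded at two fixed dates $0<t_1<t_2$. The drift $b(t,x)$ and the diffusion coefficient $\sigma(t,x)$ are both unknown and only measurable. The drift has linear growth, and $\sigma$ is bounded away from zero and infinity. We prove that two such models give the same law to the observations if and only if they differ on $[t_1,t_2]$ by a deterministic change of clock and a time-dependent increasing change of the state variable, both trivial at the two dates. When $b=0$, the data therefore determine $\sigma$ between the dates, up to the clock. We also prove a logarithmic stability estimate. It implies that the intermediate laws, modulo these changes, can be estimated uniformly over the class, with a minimax risk lying between two negative powers of $\log N$.

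*Keywords:* Diffusion process, Identifiability, Low-frequency data, Non-intersecting paths, Time-dependent coefficients.
*2020 MSC:* Primary 62M05, Secondary 60J60, 35R30, 62G05

## 1. Introduction

Inference for diffusions sampled at a fixed step is well understood when the coefficients do not depend on time. The transition operator is then a function of the generator, and spectral methods apply (Hansen *et al.* [11], Gobet *et al.* [10], Nickl [16]). For time-dependent coefficients, the usual methods need data at a dense set of times. Dupire's formula [8] uses all the marginal laws, and Mohammadi *et al.* [15] use random sampling times. Comte and Genon-Catalot [6] estimate a general drift $b(t,x)$ from continuously observed independent paths. They conclude by raising the problem of discrete observations, for the drift and for $\sigma(t,x)$.

We consider their model,
$$dX_t=b(t,X_t)\,dt+\sigma(t,X_t)\,dW_t,\qquad X_0=x_0, \tag{1}$$
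and ask what $N$ independent copies of $(X_{t_1},X_{t_2})$ reveal about the unobserved interval $(t_1,t_2)$. We assume only measurability, uniform ellipticity and linear growth. A change of the coordinates $(t,x)$ inside the strip cannot be detected. Our main result is that this is the only loss of information, and that the recovery of the intermediate laws is logarithmically stable.

The closest results that we know concern an unknown potential added to a known Laplacian. Alberola *et al.* [2] recover a super-exponentially decaying potential from the initial-to-final map of the heat equation, in dimension at least two. In dimension one, Theorem 1.3 of Quastel and Rodriguez [17] recovers a smooth compactly supported potential from its Feynman–Kac kernel. Their mechanism, which they extend to potentials decaying on one side, is the concentration of the Airy line ensemble on a vertical half-line.

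The same geometric picture underlies our proof. Here, however, the leading coefficient is unknown and rough, so there is no Brownian reference model and no exact formula. We show that the concentration follows from ellipticity, linear growth and monotonicity. The argument has three steps.

1. Condition $m$ copies of the diffusion not to meet, and to start and end in prescribed small intervals. By the Karlin–McGregor formula [12], the probability that one more copy stays above them is determined by the law of $(X_{t_1},X_{t_2})$.
2. For large $m$, the highest conditioned path acts as a thin vertical needle. Staying above it is almost an event $\{X_t>\xi\}$.
3. Moving the small intervals places the tip $(t,\xi)$ anywhere in the strip.

The use of resampling and monotonicity for non-intersecting paths follows Corwin and Hammond [7]. Recovering interior parameters from minors is a classical idea for totally positive matrices (Berenstein *et al.* [5]). The form of Theorem 1 parallels the solution of the planar anisotropic Calderón problem by Astala *et al.* [4], whose methods we do not use.

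Section 2 gives the assumptions and Section 3 the identifiability results. Section 4 treats stability and estimation. Examples and concluding remarks are in Sections 5 and 6. Section 7 contains the proofs, and Section 8 states the classical results that they use.

## 2. Assumptions

Fix $x_0\in\mathbb R$, $0<t_1<t_2$, $0<\sigma_0<\sigma_1$ and $L>0$. Let $\mathcal M$ be the set of pairs $\vartheta=(b,\sigma)$ of Borel functions on $[0,t_2]\times\mathbb R$ such that

- [A1] $\sigma_0\le\sigma(t,x)\le\sigma_1$,
- [A2] $|b(t,x)|\le L(1+|x|)$.

Let $\mathcal M_0$ be the subset where $b=0$. These conditions are weaker than Assumption [H1] of [6].

In dimension one, they ensure that the equation has a unique weak solution $\mathbb P_{s,x}$ from every point $(s,x)$, depending weakly continuously on $(s,x)$ ([18], Exercises 7.3.2–7.3.3, with the localization of Chapter 10). Finite systems of independent copies are therefore strong Markov. We do not assume that transition densities exist.

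Let $G_t$ be the distribution function of $X_t$. For $t\in[t_1,t_2]$ it is continuous and strictly increasing (Lemma 2), so the *rank* $U_t=G_t(X_t)$ is uniform on $(0,1)$. A tilde marks the objects of a second model. Positive constants $c,C,\gamma$ depend only on the six fixed numbers and may change from line to line.

## 3. Identifiability

**Theorem 1.** *For $\vartheta,\tilde\vartheta\in\mathcal M$, the following are equivalent.*

*(i) $(X_{t_1},X_{t_2})$ and $(\tilde X_{t_1},\tilde X_{t_2})$ have the same law.*

*(ii) There are an increasing homeomorphism $\theta$ of $[t_1,t_2]$ and increasing homeomorphisms $\phi_t$ of $\mathbb R$, jointly continuous in $(t,x)$, with $\phi_{t_1}=\phi_{t_2}=\mathrm{id}$, such that*
$$(\phi_t(X_t))_{t_1\le t\le t_2}\overset{\rm law}{=}(\tilde X_{\theta(t)})_{t_1\le t\le t_2}.$$

For a finite sampling grid, the theorem applies between any two consecutive positive dates. Knowledge of one coefficient can reduce the ambiguity considerably.

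**Corollary 1.** *If (i) holds and $b=\tilde b=0$, then $\phi_t=\mathrm{id}$, $\theta$ is bi-Lipschitz, and*
$$\sigma^2(t,X_t)=\theta'(t)\,\tilde\sigma^2(\theta(t),X_t)\qquad dt\otimes\mathbb P\text{-a.e. on }[t_1,t_2].$$

**Corollary 2.** *Suppose that (i) holds and that the coefficients are locally Hölder continuous on $(t_1,t_2)\times\mathbb R$. On this strip, $\theta$ is $C^1$, $\phi$ is $C^{1,2}$, and*
$$\theta'\,\tilde\sigma^2(\theta,\phi)=\sigma^2(\partial_x\phi)^2,\qquad \theta'\,\tilde b(\theta,\phi)=\partial_t\phi+b\,\partial_x\phi+\tfrac12\sigma^2\partial_x^2\phi. \tag{2}$$
*If moreover $\sigma=\tilde\sigma=1$ and the drifts are bounded, then $\tilde b(t,x+a(t))=b(t,x)+a'(t)$ for a continuous function $a$ vanishing at $t_1$ and $t_2$. If in addition both drifts tend to $0$ as $x\to+\infty$, then $b=\tilde b$ on the strip.*

This also solves the one-dimensional potential problem for bounded, locally Hölder potentials with no decay.

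**Corollary 3.** *Let $V,\tilde V$ be real, bounded and locally Hölder continuous on $[t_1,t_2]\times\mathbb R$. Suppose that they give the same operator*
$$f\mapsto\mathbb E\Big[f(W_{t_2})\exp\Big(\int_{t_1}^{t_2}V(t,W_t)\,dt\Big)\,\Big|\,W_{t_1}=\cdot\,\Big].$$
*Then $\tilde V-V$ depends only on $t$.*

## 4. Stability and estimation

For $t\in[t_1,t_2]$, set
$$S_\vartheta(x,y)=\mathbb P(X_{t_1}>x,\ X_{t_2}>y),\qquad K_t(x,p,y)=\mathbb P(X_{t_1}>x,\ U_t>p,\ X_{t_2}>y).$$
The function $S_\vartheta$ describes the data. The function $K_t$ adds the unobserved state at time $t$, expressed as a rank.

Let $d(\vartheta,\tilde\vartheta)$ be the Hausdorff distance, in supremum norm, between the curves $\{K_t:t_1\le t\le t_2\}$ and $\{\tilde K_t:t_1\le t\le t_2\}$. By Theorem 1, it vanishes exactly when (ii) holds. On $\mathcal M_0$, let $d_0$ be the Hausdorff distance between the curves of marginal laws of $X_t$ and $\tilde X_t$, $t_1\le t\le t_2$, for the Wasserstein distance $\mathsf w_1$ of order one.

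### 4.1. Upper bound

**Theorem 2.** *Let $\vartheta,\tilde\vartheta\in\mathcal M$ and $\Delta=\|S_\vartheta-S_{\tilde\vartheta}\|_\infty$. Then*
$$d(\vartheta,\tilde\vartheta)\le C\,(\log(2/\Delta))^{-\gamma},$$
*where the right side is $0$ if $\Delta=0$. On $\mathcal M_0$ we also have $d_0\le C\,d^{1/6}$.*

Let $\widehat S_N$ be the empirical version of $S_\vartheta$, computed from $N$ independent pairs. The functions $S_\vartheta$ are continuous on $[-\infty,\infty]^2$, so some sequence in $\mathcal M$ is dense for $\Delta$. Let $\widehat\vartheta$ be the first term of this sequence that minimizes $\|S_\vartheta-\widehat S_N\|_\infty$ up to $N^{-1/2}$. Define $\widehat\vartheta_0$ in the same way from $\mathcal M_0$.

**Theorem 3.** *For $N\ge2$,*
$$\sup_{\vartheta\in\mathcal M}\mathbb E\,d(\widehat\vartheta,\vartheta)\le C(\log N)^{-\gamma},\qquad \sup_{\vartheta\in\mathcal M_0}\mathbb E\,d_0(\widehat\vartheta_0,\vartheta)\le C(\log N)^{-\gamma}.$$

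### 4.2. Lower bound

**Theorem 4.** *For large $N$, with infima over all estimators based on the $N$ pairs,*
$$\inf_{T_N}\sup_{\vartheta\in\mathcal M}\mathbb E\,d(T_N,\vartheta)\ge c(\log N)^{-3},\qquad \inf_{T_N}\sup_{\vartheta\in\mathcal M_0}\mathbb E\,d_0(T_N,\vartheta)\ge c(\log N)^{-1/2}.$$

## 5. Examples

*The ambiguity occurs.* Let $\phi$ be smooth, with $\partial_x\phi>0$, and equal to the identity outside a compact subset of $(t_1,t_2)\times\mathbb R$. Then $\phi_t(W_t)$ satisfies [A1]–[A2] for suitable constants and gives the same observations as $W$. So does $W_{\theta(t)}$, for a smooth clock with $\theta'>0$ that fixes $0$, $t_1$ and $t_2$.

*Dimension one is needed.* For such a clock $\theta$, nontrivial on $[t_1,t_2]$, the martingales $(W^1_t,W^2_t)$ and $(W^1_{\theta(t)},W^2_t)$ give the same observations. No single change of clock relates them, so Corollary 1 fails in the plane.

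*Ellipticity cannot be dropped.* Take Brownian motion until $t_1$, followed by $b=0$ and $\sigma=\min(|x|,1)$. After $t_1$ the process never reaches $0$. The two half-lines can then be run with different clocks without changing the observations.

## 6. Concluding remarks

Theorem 1 describes exactly what discrete observations of (1) identify between sampling dates under [A1]–[A2]. For these features, consistent estimation needs no condition linking $N$ and the sampling step.

The exponents in Theorems 3 and 4 do not match, and we do not know the optimal one. The estimator is a theoretical construction. Our results say nothing about $[0,t_1)$, for which the data supply only the law of $X_{t_1}$.

## 7. Proofs

After an affine change of time, the observation dates are $0$ and $1$, and the process starts from $x_0$ at a time $s_0<0$. Paths $X^1,\dots,X^k$ are *ordered* on an interval if $X^1<\dots<X^k$ throughout it.

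### 7.1. Three estimates

**Lemma 1 (tubes).** *Let $z$ and $w>0$ be Lipschitz functions on $[s,t]$. Then*
$$\mathbb P_{s,z(s)}\big(|X-z|<w\text{ on }[s,t]\big)\ge\exp\Big(-C\int_s^t(w^{-2}+w^2+\dot w^2+z^2+\dot z^2)\Big).$$

*Proof.* While $|Y|<1$, the process $Y=(X-z)/w$ has diffusion coefficient $\sigma/w$ and drift bounded by $B/w$, where $B=|\dot z|+|\dot w|+L(1+|z|+w)$. Put $q=1-Y^2$. The drift of $q^2$ is at least
$$\frac{\sigma^2}{w^2}(4Y^2-2q)-\frac{4B|Y|q}{w}\ge\frac{2\sigma^2}{w^2}(1-2q)-\frac{2B^2q^2}{\sigma_0^2}\ge-rq^2,\qquad r=\frac{2\sigma_1^2}{w^2}+\frac{2B^2}{\sigma_0^2}.$$
So $q^2\exp(\int r)$, stopped on leaving the tube, is a bounded submartingale. It starts at $1$ and vanishes on exit. ∎

**Lemma 2.** *For $0\le t\le t'\le1$, $z\in\mathbb R$ and $R,\rho>0$,*
$$\mathbb P(\max|X|>R)\le Ce^{-cR^2},\quad \mathbb E\max_{[t,t']}|X-X_t|^2\le C(t'-t),\quad \mathbb P(|X_t-z|\le\rho)\le C\rho^c.$$
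*Moreover $G_t(x)$ is jointly continuous and strictly increasing in $x$, and $\|K_t-K_{t'}\|_\infty\le C(t'-t)^c$.*

*Proof.* The first two bounds follow from Gronwall's lemma, the exponential martingale inequality and Doob's inequality.

For the third, put $v=t-u+\rho^2$, $\alpha=\sigma_0^2/(4\sigma_1^2)$ and $f(u,x)=v^{-\alpha}\exp(-(x-z)^2/(4\sigma_1^2v))$. Differentiation gives
$$(\partial_u+b\partial_x+\tfrac12\sigma^2\partial_x^2)f\le b^2f/(2\sigma_1^2).$$
Itô's formula on $[s_0,t]$ yields $\mathbb P(|X_t-z|\le\rho,\ \max|X|\le R)\le C\rho^{2\alpha}e^{CR^2}$. Take $R^2$ to be a small multiple of $\log(1/\rho)$.

These bounds give $\mathbb P(\{X_t>z\}\triangle\{X_{t'}>z\})\le C(t'-t)^c$, and the continuity statements follow. Strict monotonicity follows from Lemma 1. ∎

**Lemma 3.** *Let $k\ge2$, $h\ge1/k$ and $\ell\le1$. The probability that $k$ independent solutions, started in $[-3\sqrt{kh},3\sqrt{kh}]$, stay ordered for a time $\ell$ is at most $\exp(Ck^2-ck^2\log(\ell/h))$.*

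*Proof.* Measure time $u$ from the start. Put $v=u+h$ and $\tau=\tau_0\ell$, where $\tau_0\le1/2$ is a small constant. We may assume $h\le\tau$, since otherwise the bound is trivial for large $C$.

For two of the solutions, $X<Y$, set
$$\Gamma=Y-X,\quad R=X^2+Y^2,\quad \lambda=\frac1{12\sigma_1^2},\quad \varphi=\frac14\log\Gamma+\frac{\lambda R}{v},\quad A_u=\int_0^u\Big(\frac1{\Gamma^2}+\frac R{v^2}\Big).$$
For either coordinate $x$,
$$\varphi_{xx}=-\frac1{4\Gamma^2}+\frac{2\lambda}v,\qquad \varphi_x^2\le\frac1{8\Gamma^2}+\frac{8\lambda^2x^2}{v^2},\qquad b\varphi_x\le\frac{\sigma^2}4\varphi_x^2+\frac{b^2}{\sigma_0^2}.$$
Hence, for $u\le2\tau$ and $\tau_0$ small, the drift of $e^\varphi$ divided by $e^\varphi$ is at most
$$-\frac{\sigma_0^2}{16\Gamma^2}-\frac{\lambda R}{2v^2}+\frac Cv+C(1+R)\le-2c_1\Big(1+\frac1{\Gamma^2}+\frac R{v^2}\Big)+C_1k.$$
Since $\Gamma^{1/4}(1+\Gamma^{-2})\ge1$, the positive process $\exp(\varphi+c_1A_u-C_1ku)$ has drift at most $-c_1\exp(c_1A_u-C_1ku)$ until the meeting time $\zeta$. Its initial value is at most $e^{Ck}$. Localization gives $\mathbb E\int_0^{2\tau\wedge\zeta}e^{c_1A_u}du\le e^{Ck}$. As $A$ increases and $1/\tau\le k$,
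$$\mathbb E[e^{c_1A_\tau};\ \zeta>2\tau]\le e^{Ck}. \tag{3}$$

Split the solutions into $\lfloor k/2\rfloor$ disjoint consecutive pairs. At any time when they are ordered, at least $k/6$ pairs have $R\ge kv$, or at least $k/6$ pairs lie in $[-\sqrt{kv},\sqrt{kv}]$. In the second case the gaps of these pairs sum to at most $2\sqrt{kv}$, so convexity gives $\sum\Gamma^{-2}\ge(k/6)^3/(4kv)$. In both cases $\sum(\Gamma^{-2}+R/v^2)\ge ck^2/v$.

Thus $\sum A_\tau\ge ck^2\log(\tau/h)$ on the event considered. Conclude by Markov's inequality, (3) and the independence of the pairs. ∎

### 7.2. Ordered paths

Write $\mathbb P_{\mathbf x}$ for the law on $[s,t]$ of $k$ independent solutions started from $\mathbf x\in\mathbb R^k$. Minima $\wedge$ and maxima $\vee$ are taken in each coordinate and at each time.

**Lemma 4.** *Let $A,B,A',B'$ be Borel sets of $k$-tuples of paths. Suppose that $\omega\wedge\omega'\in A'$ and $\omega\vee\omega'\in B'$ whenever $\omega\in A$ and $\omega'\in B$. Then*
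$$\mathbb P_{\mathbf x}(A)\,\mathbb P_{\mathbf x'}(B)\le\mathbb P_{\mathbf x\wedge\mathbf x'}(A')\,\mathbb P_{\mathbf x\vee\mathbf x'}(B').$$

*Proof.* Let $P$ be a transition kernel and $x<x'$. By (KM) in Section 8, $P(x,J)P(x',J')\ge P(x,J')P(x',J)$ for intervals $J<J'$. So the density of $P(x',\cdot)$ with respect to $P(x,\cdot)+P(x',\cdot)$ has a nondecreasing version.

Apply (FF) with this dominating measure. It shows that the hypothesis of (FF), for four functions of several variables, is preserved when one variable is integrated against $P$ started from another. Integrating successively, backwards in time, proves the lemma for events depending on finitely many times.

A compact set of paths is the decreasing intersection of the cylinders over its projections on finite sets of times that increase to a dense set. If $A$ and $B$ are compact, so are the sets of minima and of maxima, and the lemma follows in this case. Inner regularity gives the general case. ∎

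An *ensemble* on $[s,t]\subset[0,1]$ is a probability law $Q$ proportional to
$$\chi(X^1_t,\dots,X^k_t)\,\mathbf 1\{f<X^1<\dots<X^k\text{ on }[s,t]\}\,d\mathbb P_{\mathbf x}.$$
The *floor* $f$ is continuous or identically $-\infty$, and the weight $\chi\ge0$ is bounded and Borel. The *end points* are the coordinates of the vectors where $\chi>0$. We denote the top path by $F$.

We shall often use the following consequence of the Markov property. Condition on all but the top $j$ paths, on the past up to a time $u$, and on an event concerning the positions at a time $v>u$. Then the top $j$ paths form an ensemble on $[u,v]$, whose floor is the next path. We call this *resampling*.

**Lemma 5.** *Let $Q,Q'$ be ensembles on the same interval, with $k\le k'$ paths and floors $f\le f'$. Assume that:*

- *the starting points are the same, or all those of $Q$ lie below all those of $Q'$;*
- *both weights are the indicator of the same product of intervals, or all end points of $Q$ lie below all those of $Q'$.*

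*Then $F$ is stochastically larger under $Q'$ than under $Q$.*

*Proof.* Conditioning on the lowest $k'-k$ paths of $Q'$ reduces the problem to $k=k'$. Let $E$ be an increasing event for $F$. If the weights are indicators, apply Lemma 4 to the two conditioning events, intersected with $E$ and $E^c$ respectively. This gives $Q(E)Q'(E^c)\le Q(E^c)Q'(E)$, that is, $Q(E)\le Q'(E)$. For general weights, integrate the unnormalized inequality over their level sets. ∎

The next two lemmas work in opposite directions. Many paths push the top path up, while few paths cannot make it rise quickly.

**Lemma 6.** *There is a constant $\Lambda\ge3$ with the following property. Let $D\ge1$ and $k(t-s)\ge\Lambda D^2$. Any ensemble of $k$ paths on $[s,t]$, with starting and end points at least $-D$, satisfies $Q(\max F<D)\le e^{-k}$.*

*Proof.* Put $q=Q(\max F<D)$, $h=D^2/k$ and $w=D/(4k)$. For $i\le k$, set
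$$x_i=-3D+iD/k,\qquad I_i=(x_i-w,x_i+w),\qquad I_i'=I_i+6D.$$
Consider the probabilities that $j$ independent solutions stay ordered and go

- from $x_i$ to $I_i$, $i\le j$, during $[s,t]$, denoted $Z_j$;
- from $x_i$ to $I'_i$ during $[s,s+h]$, denoted $Z'_j$;
- from points $y_i\in I_i'$ to $I_i$ during $[t-h,t]$, denoted $Z''_j$.

All three equal $1$ for $j=0$. Lemma 1, with disjoint straight tubes of half-width $w$, gives $Z_j',Z_j''\ge e^{-Cjk}$ for every choice of the $y_i$.

Choose the $y_i$ successively. Given $y_1,\dots,y_j$, let $\beta_j>0$ be the infimum of $Z''_{j+1}/Z''_j$ over $y_{j+1}\in I'_{j+1}$, and take $y_{j+1}$ with ratio at most $2\beta_j$. Then $\prod_{j<k}\beta_j\ge2^{-k}Z_k''$.

A solution that is in $I'_{j+1}$ at time $s+h$ stays above $D$ until $t-h$, and is then in $I'_{j+1}$, with probability at least $e^{-Ck}$. To see this, use a constant tube of half-width $D$ until $t-2h$, followed by a straight tube of half-width $w$.

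We claim that
$$Z_{j+1}\ge qZ_j\cdot\frac{Z'_{j+1}}{Z'_j}\cdot e^{-Ck}\cdot\beta_j. \tag{4}$$
Restrict the lower $j$ paths to the event that they are ordered, reach their targets, and stay below $D$ on $[s+h,t-h]$. By Lemma 5, this event has probability at least $qZ_j$. Now add the last path, treating the three periods in reverse order.

- On $[t-h,t]$, the lower paths start below $D$. By Lemma 5 they are dominated by the ensemble defining $Z_j''$. So the last path, started in $I'_{j+1}$, stays above them and reaches $I_{j+1}$ with conditional probability at least $\beta_j$.
- The middle period contributes at least $e^{-Ck}$.
- On $[s,s+h]$, the lower paths form an ensemble with end points below $D$. It is dominated by the ensemble defining $Z'_j$, so this period contributes at least $Z'_{j+1}/Z_j'$.

This proves (4). Multiplying over $j$ gives $Z_k\ge q^ke^{-Ck^2}$, with $C$ independent of $\Lambda$. Lemma 3 gives $Z_k\le\exp(Ck^2-ck^2\log\Lambda)$. Take $\Lambda$ large. ∎

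**Lemma 7.** *There is a constant $\delta\in(0,1)$ with the following property. Let $D\ge1$ and $\ell=t-s$. Consider an ensemble on $[s,t]$ with at most $6\Lambda D^2/\ell$ paths and floor at most $-D$. If its starting points are at most $-D$ and its end points at most $D$, then*
$$Q\Big(\max_{[s,s+\delta\ell]}F>-D/4\Big)\le e^{-D^2}.$$
*If the conditions on starting and end points are exchanged, the same bound holds on $[t-\delta\ell,t]$.*

*Proof.* Put $k=\lceil6\Lambda D^2/\ell\rceil$ and $w=D/(16k)$. For $i\le2k$, let $x_i=-D+2iw$ and $I_i=(x_i-w,x_i+w)$. Let $Q_j$ be the ensemble with floor $-D$ that goes from $x_i$ to $I_i+2D$, $i\le j$. In the exchanged case, let it go from $x_i+2D$ to $I_i$. Let $Z_j$ be its normalizing constant.

Lemma 1 gives $Z_{2k}\ge e^{-CkD^2/\ell}$. Since $Z_k\le1$, some $j\in(k,2k]$ has $Z_j/Z_{j-1}\ge e^{-CD^2/\ell}$. By Lemma 5, it suffices to bound the probability under this $Q_j$.

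Drop the constraints on the top path. We see that its law under $Q_j$ is at most $Z_{j-1}/Z_j$ times the law of an unconditioned solution.

On the event in question, this path visits $-3D/8$ in the given time window and then leaves $(-D/2,-D/4)$ within time $\delta\ell$. For small $\delta$, the drift contributes at most $D/16$ to this displacement. The exponential martingale inequality therefore bounds the probability by
$$2\exp\big(CD^2/\ell-cD^2/(\delta\ell)\big).$$
Take $\delta$ small. ∎

### 7.3. The top path becomes a needle

A *cloud* of size $m$ is given by nonempty open intervals $I_1<\dots<I_m$ and $J_1<\dots<J_m$, each family lying in an interval of length $1/m$. Its law $Q$ is that of $m$ independent copies of $X$, conditioned to be ordered on $[0,1]$ with $X^i_0\in I_i$ and $X^i_1\in J_i$. This event has positive probability by Lemma 1, and resampling applies to $Q$.

Let $F$ be the top path on $[0,1]$, and set $H=\max F$ and $M=m^{1/8}$. From now on, $m$ exceeds a sufficiently large constant.

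**Proposition 1.** *There is $\eta\le Cm^{-c}$ such that every cloud satisfies*
$$Q\big(H<M,\ \operatorname{diam}\{t:F(t)>-M\}>\eta\big)\le m^{-2}.$$

*Proof.* Put
$$D_j=8^{-j}m^{1/4},\qquad \ell_j=(1-\delta/3)^j,\qquad k_j=\lceil3\Lambda D_j^2/\ell_j\rceil<m.$$
Let $n$ be the largest integer with $D_n\ge M$, and let $\eta=\ell_n$.

We work on $\{H<M\}$. For $j\le n$, we construct an interval $[\alpha,\beta]$ of length $\ell_j$ outside which $F\le-D_j$, starting from $[0,1]$. Suppose that it has been constructed for some $j<n$, and let $f=X^{m-k_j}$.

Consider first the event that $f>-D_j$ somewhere in each outer third of $[\alpha,\beta]$. Condition on the lower $m-k_j$ paths, which fixes two such times, at least $\ell_j/3$ apart. By resampling and Lemma 6, this event and $\{H<M\}$ occur together with probability at most $e^{-k_j}$. Discard it.

Then $f\le-D_j$ on one outer third, say the left one. We have $F(\alpha)\le-D_j/2$. This follows from continuity if $\alpha>0$, and from $F(0)\le f(0)+1$ if $\alpha=0$. Apply Lemma 7 on this third, with $D=D_j/2$. Outside an event of probability $e^{-D_j^2/4}$, we get $F\le-D_{j+1}$ on $[\alpha,\alpha+\delta\ell_j/3]$. Remove this piece to obtain the next interval. The right third is treated by the second part of Lemma 7.

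At stage $j$, the interval belongs to a deterministic family of at most $2^j$ intervals. We discard the three exceptional events for each member of this family. Their total probability over all stages is at most $3\cdot2^ne^{-M^2}\le m^{-2}$. ∎

Order the clouds of size $m$ by comparing all corresponding endpoints of their intervals. A *chain* is a totally ordered family of clouds. For a cloud and a path $\omega$, set
$$\psi(\omega)=Q(F<\omega\text{ on }[0,1]),\qquad \psi_0(\omega)=\psi(\omega)\mathbf 1\{\omega_0>\sup I_m,\ \omega_1>\sup J_m\}.$$
If $\psi(\omega)\ne\psi_0(\omega)$, then $\omega_0\in\bar I_m$ or $\omega_1\in\bar J_m$. So Lemma 2 gives
$$\mathbb E|\psi(X)-\psi_0(X)|\le Cm^{-c}. \tag{5}$$
For intervals $I_{m+1}>I_m$ and $J_{m+1}>J_m$, formula (KM) gives
$$\Sigma(I_{m+1},J_{m+1}):=\mathbb E[\psi(X);X_0\in I_{m+1},X_1\in J_{m+1}]=\frac{\det[\mathbb P(X_0\in I_i,X_1\in J_j)]_{i,j\le m+1}}{\det[\mathbb P(X_0\in I_i,X_1\in J_j)]_{i,j\le m}}. \tag{6}$$
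The right side depends only on the law of the observations.

**Proposition 2.** *For each chain there is a nonempty interval $\mathcal W\subset[0,1]$ such that every cloud of the chain satisfies:*

*(a) $Q(H<M,\ F>-M\text{ somewhere outside }\mathcal W)\le2/m$;*

*(b) $Q(H<1)\,Q(H\ge5)\le Cm^{-c}$;*

*(c) $\mathbb E|\psi(X)-\mathbf 1\{U_t>p\}|\le Cm^{-c}$ for all $t\in\mathcal W$, where $p=1-\mathbb E\psi(X)$.*

*Proof. Step 1: the time of the needle.* Put $E_J=\{H<M,\ \max_JF>-M\}$. Let $Q,Q'$ be two clouds of the chain, $Q'$ being the larger. If $\operatorname{dist}(J,J')>\eta$, then Lemma 4 on $[s_0,1]$ and Proposition 1 give
$$Q(E_J)\,Q'(E_{J'})\le Q'(E_J\cap E_{J'})\le m^{-2}. \tag{7}$$
Let $t_*$ be the infimum of the $s$ such that $Q(E_{[0,s]})>1/m$ for some cloud of the chain, with $t_*=1$ if there is none. Take $\mathcal W=[t_*-2\eta,t_*+2\eta]\cap[0,1]$. The part of $[0,1]$ to its left contributes at most $1/m$ by definition. The part to its right contributes at most $1/m$ by (7). This proves (a).

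Fix $t\in\mathcal W$ and let $g(z)=Q(H<z)$. If $\max|X|<M$ and $X$ oscillates by less than $\rho$ on $\mathcal W$, then (a) gives
$$g(X_t-\rho)-2/m\le\psi(X)\le g(X_t+\rho)+2/m.$$
Moreover $\mathbb E[g(X_t+\rho)-g(X_t-\rho)]\le\sup_z\mathbb P(|X_t-z|\le\rho)$. Take $\rho=\eta^{1/3}$. Lemma 2 and (5) yield
$$\mathbb E|\psi_0(X)-g(X_t)|\le\varepsilon:=Cm^{-c}. \tag{8}$$

*Step 2: the height of the needle.* Let $X'$ be an independent copy of $X$, and write $\{X<X'\}$ for the event that they are ordered on $[0,1]$. Take intervals $I_m<I<I'$ and $J_m<J<J'$. Formula (KM) for $m+2$ paths and the Schur complement formula give
$$\mathbb E[\psi(X);\,X<X',\ (X_0,X_0',X_1,X_1')\in I\times I'\times J\times J']=\Sigma(I,J)\Sigma(I',J')-\Sigma(I,J')\Sigma(I',J).$$
Sum over countable partitions of $\{\sup I_m<x<x'\}$ and $\{\sup J_m<y<y'\}$ into such rectangles. With $\mathsf s=\mathbf 1\{X_0<X'_0\}\operatorname{sign}(X'_1-X_1)$, we obtain
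$$\mathbb E[\psi_0(X);X<X']=\mathbb E[\psi_0(X)\psi_0(X')\,\mathsf s].$$

Exchanging the two paths after their first meeting in $[0,1]$ preserves their joint law and the product $g(X_t)g(X'_t)$, and reverses $\mathsf s$. Therefore
$$\mathbb E[g(X_t)g(X'_t)\,\mathsf s]=\mathbb E[g(X_t)g(X_t');X<X'].$$
Together with (8), these two identities give
$$\mathbb E[g(X_t)(1-g(X'_t));X<X']\le3\varepsilon.$$

For $z\in\mathbb R$ and $0<\rho\le1$, apply Lemma 1 with $w(u)=(\rho^2+|u-t|)^{1/2}$. Take the centres $z\pm w(u)$ on $[s_0/2,1]$, joined linearly to $x_0$ at time $s_0$. With probability at least $c\rho^Ce^{-Cz^2}$, we then have $X<X'$ and $z-2\rho<X_t<X'_t<z+2\rho$. Hence
$$g(z-2\rho)\,(1-g(z+2\rho))\le C\varepsilon\rho^{-C}e^{Cz^2}. \tag{9}$$
The choice $z=3$, $\rho=1$ proves (b).

Now take $\rho=\varepsilon^{c'}$ and $R^2=c'\log(1/\varepsilon)$, with $c'$ small. The right side of (9) is at most $C\sqrt\varepsilon$ for $|z|\le R+2$. If $\xi$ is a median of $H$, it follows that
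$$|g(y)-\mathbf 1\{y>\xi\}|\le C\sqrt\varepsilon\qquad\text{whenever }|y|\le R,\ |y-\xi|>4\rho.$$
Lemma 2, (5) and (8) then give $\mathbb E|\psi(X)-\mathbf 1\{X_t>\xi\}|\le Cm^{-c}$. In particular $|p-G_t(\xi)|\le Cm^{-c}$, which proves (c). ∎

For $0<\kappa\le m^{-2}$, let $\mathcal C(a,a')$ be the cloud with $I_i=a+((i-1)\kappa,i\kappa)$ and $J_i=a'+((i-1)\kappa,i\kappa)$. Since $X_0$ and $X_1$ have no atoms, its law is continuous in $(a,a')$ for the total variation distance.

**Proposition 3.** *There is $A\le m^C$, independent of $\kappa$, with the following property. For each $t\in[1/m,1-1/m]$, there is $(a,a')\in[-A,1]^2$ such that the chain $\{\mathcal C(a+r,a'+r):|r|\le2A\}$ has $t\in\mathcal W$. Along this chain, $p$ takes every value in $[C/m,1-C/m]$.*

*Proof.* Let $j$ be the smallest integer with $(1-\delta)^j\le1/m$, and put $A=4^jm+1$. Suppose that $a\le1$ and $a'\le-A$. Apply the second part of Lemma 7 successively on $[0,(1-\delta)^i]$, with $D=4^{j-i}m$, for $i=0,\dots,j-1$. We get
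$$Q(F\le-m\text{ on }[1/m,1])\ge1-1/m. \tag{10}$$
If $a\le-A$ and $a'\le1$, the first part of Lemma 7 gives the same bound on $[0,1-1/m]$.

Let $\chi(z)=\min(z_+,1)$, and consider the continuous functions
$$f_1(a,a')=\mathbb E_Q\,\chi\big(\max_{[0,t]}F\big),\qquad f_2(a,a')=\mathbb E_Q\,\chi\big(\max_{[t,1]}F\big)$$
on $[-A,1]^2$. We have $f_1(-A,\cdot)\le1/m$ and $f_1(1,\cdot)=1$, and likewise for $f_2$ in the second variable. By (PM), there is a point where $f_1=f_2=1/3$.

At this point $Q(H<1)\ge1/3$, so Proposition 2(b) gives $Q(H\ge M)\le Cm^{-c}$. Thus $E_{[0,t]}$ and $E_{[t,1]}$ both have probability at least $1/4$. By Proposition 2(a), the interval $\mathcal W$ of the chain meets both $[0,t]$ and $[t,1]$. Hence it contains $t$.

Finally, $p$ is continuous in $r$. At $r=2A$ we have $F(0)>m$, so $p\ge1-C/m$. At $r=-2A$, (10) and its counterpart give $p\le C/m$. ∎

### 7.4. Proof of Theorem 2

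Let $t\in[1/m,1-1/m]$ and $\kappa=m^{-2}$. Take the chain given by Proposition 3 for the first model. The same intervals define a chain for the second model. Choose $\tilde t$ in the corresponding interval $\tilde{\mathcal W}$.

All the intervals lie in $[-4A,4A]$. By (KM) and Lemma 1, with tubes of half-width $\kappa/2$, the denominator in (6) is at least $e^{-m^C}$ in both models. Corresponding matrix entries differ by at most $4\Delta$, so the determinants differ by at most $4(m+2)!\,\Delta$. Consequently, for all $x,y\in[-\infty,\infty)$,
$$\big|\mathbb E[\psi_0(X);X_0>x,X_1>y]-\mathbb E[\tilde\psi_0(\tilde X);\tilde X_0>x,\tilde X_1>y]\big|\le e^{m^{C_2}}\Delta.$$

By (5), the choice $x=y=-\infty$ gives $|p-\tilde p|\le Cm^{-c}+e^{m^{C_2}}\Delta$. Now apply Proposition 2(c) in both models. The functions $K_t$ and $\tilde K_{\tilde t}$ are $1$-Lipschitz in $p$, and $p$ covers $[C/m,1-C/m]$. Therefore
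$$\|K_t-\tilde K_{\tilde t}\|_\infty\le Cm^{-c}+2e^{m^{C_2}}\Delta. \tag{11}$$
Lemma 2 extends this bound to all $t\in[0,1]$. Choose $m=\lfloor(\tfrac12\log(1/\Delta))^{1/C_2}\rfloor$, or let $m\to\infty$ if $\Delta=0$. Exchanging the two models proves the first claim for small $\Delta$. For other $\Delta$ it follows from $d\le1$.

Suppose now that $b=\tilde b=0$ and $\|K_t-\tilde K_{\tilde t}\|_\infty\le\varepsilon\le1$. Let $q,\tilde q$ be the quantile functions of $X_t$ and $\tilde X_{\tilde t}$. The martingale property gives
$$\int_p^1q=\mathbb E[X_t;U_t>p]=\mathbb E[X_1;U_t>p].$$
Hence $|\int_p^1(q-\tilde q)|\le\int\min(\varepsilon,C/y^2)\,dy\le C\sqrt\varepsilon$.

Divide $(0,1)$ into $n$ equal blocks. The block averages of $q$ and $\tilde q$ differ by at most $Cn\sqrt\varepsilon$. A monotone function bounded in $L^2$ is within $Cn^{-1/2}$ of its block averages in $L^1$. So
$$\mathsf w_1=\|q-\tilde q\|_1\le C(n\sqrt\varepsilon+n^{-1/2}).$$
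Take $n=\lceil\varepsilon^{-1/3}\rceil$. ∎

### 7.5. Proof of Theorem 1

Clearly (ii) implies (i). Assume (i).

*Step 1: the map $t\mapsto K_t$ is injective.* Suppose that $K_t=K_{t'}$ with $t<t'$. Let $\xi,\xi'$ be the medians of $X_t,X_{t'}$, and put
$$f(z)=\mathbf 1\{z>\xi\}-\mathbb P_{t,z}(X_{t'}>\xi').$$
By Lemma 1, $f<0$ on $I=(-\infty,\xi)$ and $f>0$ on $I'=(\xi,\infty)$. The equality $K_t=K_{t'}$ implies $\mathbb E[f(X_t)\mid X_0]=0$. So the matrix
$$\begin{pmatrix}\mathbb E[f_-(X_t);X_0\in I]&\mathbb E[f_+(X_t);X_0\in I]\\ \mathbb E[f_-(X_t);X_0\in I']&\mathbb E[f_+(X_t);X_0\in I']\end{pmatrix}$$
has equal columns. By (KM), its determinant is
$$\mathbb E[f_-(X_t)f_+(X'_t);\ X_0\in I,\ X'_0\in I',\ X<X'\text{ on }[0,t]].$$
This is positive by Lemma 1, a contradiction.

*Step 2: the change of coordinates.* By Theorem 2, the continuous injective curves $K$ and $\tilde K$ have the same image. By (i), they agree at $0$ and at $1$. Thus $\theta=\tilde K^{-1}\circ K$ is an increasing homeomorphism of $[0,1]$.

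Set $\phi_t=\tilde G_{\theta(t)}^{-1}\circ G_t$. It is jointly continuous by Lemma 2, and $\phi_0=\phi_1=\mathrm{id}$. For each $t$,
$$(X_0,\phi_t(X_t),X_1)\overset{\rm law}=(\tilde X_0,\tilde X_{\theta(t)},\tilde X_1). \tag{12}$$

*Step 3: two intermediate times.* Fix $0<s<t<1$. By (12), the pairs $(\phi_s(X_s),X_1)$ and $(\tilde X_{\theta(s)},\tilde X_1)$ have the same law. Repeat the proof of (11) on $[s,1]$ for the first model and on $[\theta(s),1]$ for the second. Use the starting intervals $\phi_s(I_i)$ in the second model.

Since $A$ does not depend on $\kappa$, we may take $\kappa$ so small that these images still define clouds, by uniform continuity of $\phi_s$ on $[-4A,4A]$. They form a chain because $\phi_s$ increases. The determinants in (6) now agree exactly, so no lower bound on them is needed.

Letting $m\to\infty$ along a subsequence, we obtain $t'\in[\theta(s),1]$ such that
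$$(\phi_s(X_s),U_t,X_1)\overset{\rm law}=(\tilde X_{\theta(s)},\tilde U_{t'},\tilde X_1). \tag{13}$$
Combining (13), (12) at time $s$, and the Markov property gives $K_t=\tilde K_{t'}$. By Step 1, $t'=\theta(t)$.

The continuous Markov processes $\phi_t(X_t)$ and $\tilde X_{\theta(t)}$ thus have the same two-dimensional marginals. Hence they have the same law. ∎

### 7.6. Proofs of the corollaries

*Corollary 1.* By (12), both $X_t$ and $\phi_t(X_t)$ equal $\mathbb E[X_1\mid X_t]$. As $X_t$ has full support, $\phi_t=\mathrm{id}$. Equality of quadratic variations gives, almost surely,
$$\sigma^2(t,X_t)\,dt=\tilde\sigma^2(\theta(t),X_t)\,d\theta(t).$$
The claims follow from [A1]. ∎

*Corollary 2.* Let $u(t,x)=\mathbb E_{t,x}\arctan X_1$. By interior regularity [9], $u$ is a $C^{1,2}$ solution of the backward equation in the open strip. It is nondecreasing in $x$, by Lemma 4 with $k=1$. The function $v=\partial_xu\ge0$ is a weak solution of
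$$\partial_tv+\partial_x(\tfrac12\sigma^2\partial_xv+bv)=0.$$
If $v$ vanished at an interior point, Harnack's inequality [3] would make it vanish at all later times. This contradicts the terminal condition, so $v>0$. The same holds for $\tilde u$.

By (12), $\tilde u(\theta(t),\phi_t(x))=u(t,x)$. The quadratic variation of $u(t,X_t)$ then gives
$$(\sigma\partial_xu)^2(t,X_t)\,dt=(\tilde\sigma\partial_x\tilde u)^2(\theta(t),\phi_t(X_t))\,d\theta(t).$$
Both integrands are continuous and positive, so $\theta$ is $C^1$. The implicit function theorem gives $\phi\in C^{1,2}$. Itô's formula and full support give (2).

If $\sigma=\tilde\sigma=1$, then (2) gives $\phi_t(x)=r(t)x+a(t)$ with $r=\sqrt{\theta'}$, and
$$r^2\,\tilde b(\theta,rx+a)=rb+r'x+a'.$$
Bounded drifts force $r'=0$, hence $\theta=\mathrm{id}$ and $r=1$. If both drifts vanish at $+\infty$, then $a'=0$, so $a=0$. ∎

*Corollary 3.* Let $h(t,x)=\mathbb E[\exp\int_t^1V(u,W_u)du\mid W_t=x]$. It solves $\partial_th+\frac12\partial_x^2h+Vh=0$ and is bounded away from $0$ and $\infty$. Duhamel's formula shows that $\partial_xh$ is bounded.

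Take $\sigma=1$, with $b=0$ before time $0$ and $b=\partial_x\log h$ afterwards. The transition kernel from $0$ to $1$ is the Feynman–Kac kernel divided by its total mass. It is therefore the same for $V$ and $\tilde V$.

By Corollary 2, the bounded function $\log\tilde h(t,x+a(t))-\log h(t,x)$ has $x$-derivative $a'(t)$. Hence $a'=0$, $a=0$, and $\tilde h/h$ depends only on $t$. The equations for $h$ and $\tilde h$ give the result. ∎

### 7.7. Proofs of Theorems 3 and 4

*Theorem 3.* Kiefer's inequality [14] gives $\mathbb E\|\widehat S_N-S_\vartheta\|_\infty\le CN^{-1/2}$. By construction,
$$\|S_{\widehat\vartheta}-S_\vartheta\|_\infty\le2\|\widehat S_N-S_\vartheta\|_\infty+N^{-1/2}.$$
This exceeds $N^{-1/4}$ with probability at most $CN^{-1/4}$. The same holds for $\widehat\vartheta_0$. Both losses are bounded, so Theorem 2 concludes. ∎

*Theorem 4.* Choose $v>0$ and $0<\beta\le1/2$ with $v/(1\pm\beta)\in[\sigma_0^2,\sigma_1^2]$. Put $w_\pm(y)=1\pm\beta\cos y$. Define $\vartheta_\pm\in\mathcal M_0$ by $\sigma_\pm^2(t,x)=v/w_\pm(nx)$ for $t\in[1/3,2/3]$, and $\sigma_\pm^2=v$ otherwise.

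We first show that the observations are close in law. Write $X_1=X_0+Z+Y+Z'$, using the increments over the three thirds of $[0,1]$. The law of $Y$ given the past depends only on the phase $n(X_0+Z)$ modulo $2\pi$.

Given $(X_0,Z+Z')$, the variable $Z$ is Gaussian with variance $v/6$. So the phase is conditionally within $Ce^{-cn^2}$ of uniform in total variation. With an independent uniform phase, $Y$ has the same law in the two models, because they differ by a phase shift of $\pi$. The two laws of $(X_0,X_1)$ are therefore within $Ce^{-cn^2}$.

We next separate the intermediate laws. During the middle third, the phase is a fixed diffusion on the circle run at speed $n^2$. Its invariant density with respect to the uniform law is $w_\pm$. Thus $\mathbb E_+\cos(nX_{2/3})\to\beta/2$ as $n\to\infty$.

In the other model, the phase is uniform up to $o(1)$ on $[0,1/3]$. Starting from the uniform law, its $\chi^2$ divergence from $w_-$ cannot increase, so it stays below $\beta^2/(2(1-\beta))$. By the Cauchy–Schwarz inequality, uniformly on the middle third,
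$$\mathbb E_-\cos(nX_t)\le-\frac\beta2+\frac{\beta}{2\sqrt{1-\beta}}+o(1)\le\frac\beta4+o(1).$$
On the last third, this expectation is multiplied by a factor in $(0,1]$. Since $\cos(nx)$ is $n$-Lipschitz, we get $d_0(\vartheta_+,\vartheta_-)\ge c/n$. Theorem 2 then gives $d(\vartheta_+,\vartheta_-)\ge c/n^6$.

Take $n=C\sqrt{\log N}$ with $C$ large. The two laws of the sample are within $1/2$ in total variation. The two-point bound ([19], Chapter 2) proves both inequalities. ∎

## 8. Appendix

**(KM) Karlin–McGregor formula [12].** Consider independent copies of a continuous real process, jointly strong Markov. For Borel sets $I_1<\dots<I_k$ and $J_1<\dots<J_k$,
$$\mathbb P(\text{ordered on }[s,t],\ X^i_s\in I_i,\ X^i_t\in J_i\text{ for all }i)=\det[\mathbb P(X_s\in I_i,X_t\in J_j)]_{i,j\le k}.$$
For fixed starting points $x_1<\dots<x_k$, the entries are $\mathbb P_{s,x_i}(X_t\in J_j)$. The proof exchanges two paths at their first meeting and does not use time homogeneity.

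**(FF) Four functions theorem ([1]; [13], Theorem 2.1).** Let $f_1,\dots,f_4\ge0$ be Borel functions on $\mathbb R^n$ with $f_1(x)f_2(y)\le f_3(x\wedge y)f_4(x\vee y)$ for all $x,y$. For every product $\mu$ of $\sigma$-finite measures,
$$\int f_1\,d\mu\int f_2\,d\mu\le\int f_3\,d\mu\int f_4\,d\mu.$$

**(PM) Poincaré–Miranda theorem.** Let $f_1,f_2$ be continuous on a rectangle. Suppose that each $f_i$ is at most $\lambda$ on the side where the $i$th coordinate is smallest, and at least $\lambda$ on the opposite side. Then $f_1=f_2=\lambda$ at some point.
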